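\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\oc}{\overline{c}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oU}{\overline{\mathcal{U}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On Summing Scenarios to Approximate Min-Max and Min-Max Regret Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust problems are often much easier to approximate when the number $K$ of
scenarios is constant. Chassein and Goerigk showed that a 2-approximation for
constant $K$ leads to an $(\varepsilon K)$-approximation for unbounded $K$. To
cover min-max regret, their proof passes through a generalized regret problem,
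for which the known algorithms have to be adapted case by case.

We give a shorter proof in which one algorithm serves both criteria: add up the
scenarios in blocks, and approximate the same problem on the sums. The analysis
is one chain of inequalities for min-max and one identity for min-max regret. The
generalized problem disappears from both the proof and the hypothesis, and no
adaptations are needed.
\end{abstract}

\section{Introduction}

Let $\X\subseteq\R^n$ be a set of feasible solutions, and suppose that the cost
vector is only known to lie in a list $\cU=\{c_1,\ldots,c_K\}$ of scenarios. We
study the min-max problem
\[ \min_{x\in\X}\max_{c\in\cU}\ c^tx \]
and the min-max regret problem
\[ \min_{x\in\X}\max_{c\in\cU}\ \bigl(c^tx-opt(c)\bigr),
   \qquad opt(c)=\min_{y\in\X}c^ty. \]
Both are typically NP-hard for combinatorial sets $\X$. Optimizing for the
average scenario, known as the midpoint method, approximates either one within a
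factor $K$; see the surveys \cite{ABV09,KZ16}.

Chassein and Goerigk \cite[Theorems 4 and 9]{CG} lowered this factor to
$\varepsilon K$ for every constant $\varepsilon>0$, given a 2-approximation for
constantly many scenarios. They take $K$ to be a power of two and repeatedly
average pairs of scenarios. For regret, an example shows that one such round can
lose a factor 4 instead of 2. They therefore introduce a generalized regret
problem, in which $opt(c)$ is replaced by an arbitrary offset $d(c)$, and assume
an algorithm for it. To apply the result, they adapt the proof of an FPTAS for
spanning tree and selection, and construct an extra edge and an extra scenario
for shortest path.

Later work aggregates whole blocks at once, see Table~\ref{proofs}. Chassein,
Goerigk, Kasperski and Zieli\'nski \cite[Theorems 5 and 6]{CGKZ} do so for ordered
weighted averages (OWA). Goerigk and Khosravi \cite[Theorem 2 and Corollary 6]{GK}
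derive the min-max bound for exact solutions of the reduced problem from a
domination criterion for convex hulls; theirs is the simplest earlier argument we
know. The framework of Baak et al.\ \cite[Section 5.4]{BGKZ} includes regret, and
again carries offsets into the reduced problem.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c|l|l}
Criterion & Source & Reduced problem & Argument\\
\hline
Min-max & \cite{CG} & min-max & repeated halving\\
 & \cite{CGKZ} & min-max & inequality for OWA\\
 & \cite{GK} & min-max & domination in convex hulls\\
 & here & min-max & chain \eqref{chain}\\
\hline
Regret & \cite{CG} & generalized regret & repeated halving\\
 & \cite{BGKZ} & generalized regret & inequality for OWA\\
 & here & ordinary regret & identity \eqref{identity}
\end{tabular}
\caption{Proofs of guarantees for scenario aggregation.}\label{proofs}
\end{table}

In this paper we show that the generalized problem is unnecessary. On blocks of
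size $r$, solving the ordinary regret problem loses at most a factor $2r$. Thus
the extra factor 2 seen in the example of \cite{CG} is paid only once, however
large the blocks are, and the choice of block size absorbs it. We have not found
this observation in earlier work, and it is the main simplification. For min-max
alone, our proof is the known block argument cut down to one line, and we claim no
new idea there.

Section~\ref{minmax} describes the algorithm and proves the min-max theorem.
Section~\ref{regret} analyzes the same algorithm under the regret criterion, and
Section~\ref{conc} closes with a comparison.

\section{Min-Max Approximation}\label{minmax}

The idea is that a sum of at most $r$ nonnegative numbers lies between their
maximum and $r$ times their maximum. As in earlier work, all optima are assumed to
be attained, and in this section $c_i^tx\ge0$ for all $i\in[K]$ and $x\in\X$.

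Given an integer $r\ge1$, split $[K]=\{1,\ldots,K\}$ arbitrarily into
$\lceil K/r\rceil$ blocks $S_j$ of size at most $r$. Let $\oU$ consist of the
block sums
\[ \oc_j=\sum_{i\in S_j}c_i. \]
The algorithm returns an approximate solution for $\oU$.

\begin{lemma}\label{lem-minmax}
Under the min-max criterion, every $\alpha$-approximation $\ox$ for $\oU$ is an
$(\alpha r)$-approximation for $\cU$.
\end{lemma}
\begin{proof}
Let $x^*$ be optimal for $\cU$, with value $z$. For every block $S_j$ and every
$i\in S_j$,
\begin{equation}\label{chain}
c_i^t\ox\ \le\ \oc_j^t\ox\ \le\ \alpha\max_\ell \oc_\ell^tx^*\ \le\ \alpha rz,
\end{equation}
by nonnegativity, the choice of $\ox$, and $|S_\ell|\le r$, respectively.
\end{proof}

It only remains to choose $r$.

\begin{theorem}\label{thm-minmax}
Suppose that the min-max problem has a polynomial-time 2-approximation for each
constant number of scenarios. Then, for each constant $\varepsilon>0$, it has a
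polynomial-time $\max\{2,\varepsilon K\}$-approximation for unbounded $K$.
\end{theorem}
\begin{proof}
Take $r=\lceil\varepsilon K/4\rceil$. Then $\oU$ has at most
$\lceil4/\varepsilon\rceil$ scenarios, so we can 2-approximate it in polynomial
time. By Lemma~\ref{lem-minmax} the ratio for $\cU$ is at most $2r$. This is at
most $\max\{2,\varepsilon K\}$, because $\lceil u\rceil\le\max\{1,2u\}$ for $u>0$.
\end{proof}

This is \cite[Theorem 4]{CG}, now for arbitrary $K$. The ratio is written there as
$\varepsilon K$, with $\varepsilon K\ge2$ left implicit: the proof aggregates down
to at least $2/\varepsilon$ scenarios. The term 2 cannot be lowered unless
$\mathrm{P}=\mathrm{NP}$. To see this, take a Boolean formula and let $\X$ consist
of $(2,\ldots,2)$ and the vectors $(1,1+a_1,\ldots,1+a_{n-1})$ for all satisfying
assignments $a\in\{0,1\}^{n-1}$. The first vector is a 2-approximation for any
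nonnegative scenarios, while a ratio below 2 for the scenarios
$c_i=(i,0,\ldots,0)$ decides satisfiability.

For the applications, we use that with nonnegative costs and constantly many
scenarios, shortest path and spanning tree have an FPTAS under both criteria
\cite{ABV07}, and the minimization form of knapsack has one under the min-max
criterion (see \cite{KZ16}). Selecting $p$ out of $n$ items is a shortest path
problem from $(0,0)$ to $(n,p)$: from node $(h-1,q)$, move to $(h,q)$ at cost 0 or
to $(h,q+1)$ at the cost of item $h$. For the finitely many $K$ with
$1<\varepsilon K<2$, the FPTAS can be run on $\cU$ itself. We thus recover
\cite[Corollary 5]{CG}.

\begin{corollary}
Fix $\varepsilon>0$. Min-max shortest path, spanning tree, selection, and minimum
knapsack can be approximated within $\varepsilon K$ in polynomial time for all
$K>1/\varepsilon$.
\end{corollary}

\section{Min-Max Regret Approximation}\label{regret}

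We keep the set $\oU$ and approximate the ordinary regret problem on it. The
factor $\alpha r$ is then no longer valid. The following instance extends
\cite[Example 6]{CG}, which is the case $\alpha=1$, $r=2$.

\begin{example}\label{ex}
Let $\alpha\ge1$, $r\ge2$ and $M=(\alpha+1)r$. Take three parallel $s$-$t$ edges
and two consecutive blocks of $r$ scenarios. Over the $2r$ scenarios, the edges
cost $(M,0,0,\ldots,0)$, $(0,M,0,\ldots,0)$ and $(1,\ldots,1)$, so their regrets
are $M$, $M$ and $1$. After summation they cost $(M,0)$, $(M,0)$ and $(r,r)$, with
regrets $\alpha r$, $\alpha r$ and $r$. The first edge has ratio $\alpha$ for
$\oU$, but ratio $(\alpha+1)r$ for $\cU$.
\end{example}

This is the worst that can happen. To prove it, we compare the computed solution
directly with a robust optimum, so that the values $opt(c_i)$ never appear. No
sign condition on the costs is needed.

\begin{lemma}\label{lem-regret}
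Under the regret criterion, every $\alpha$-approximation $\ox$ for $\oU$ is an
$((\alpha+1)r)$-approximation for $\cU$.
\end{lemma}
\begin{proof}
Let $x^*$ be optimal for $\cU$, with maximum regret $z\ge0$. Then
\begin{equation}\label{star}
c_i^t(x^*-y)\le z\qquad\text{for all } i\in[K],\ y\in\X.
\end{equation}
Summing over each block shows that $x^*$ has regret at most $rz$ on $\oU$. Hence
$\ox$ has regret at most $\alpha rz$ on $\oU$. For $i\in S_j$ and $y\in\X$, write
\begin{equation}\label{identity}
c_i^t(\ox-y)\ =\ \oc_j^t(\ox-x^*)\ +\ c_i^t(x^*-y)\
 +\sum_{k\in S_j\setminus\{i\}}c_k^t(x^*-\ox).
\end{equation}
The first term is at most the regret of $\ox$ on $\oU$. There are $|S_j|\le r$
further terms, each at most $z$ by \eqref{star}. Therefore
$c_i^t(\ox-y)\le(\alpha+1)rz$ for all $i$ and $y$.
\end{proof}

\begin{theorem}\label{thm-regret}
Suppose that the min-max regret problem has a polynomial-time 2-approximation for
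each constant number of scenarios. Then, for each constant $\varepsilon>0$, it has
a polynomial-time $\max\{2,\varepsilon K\}$-approximation for unbounded $K$.
\end{theorem}
\begin{proof}
Take $r=\lceil\varepsilon K/6\rceil$ and 2-approximate $\oU$, which has at most
$\lceil6/\varepsilon\rceil$ scenarios. If $r=1$, then $\oU=\cU$ and the ratio is
at most 2. Otherwise $r\le\varepsilon K/3$, and Lemma~\ref{lem-regret} gives the
ratio $3r\le\varepsilon K$.
\end{proof}

Ordinary regret is the case $d=opt$ of generalized regret. Hence
Theorem~\ref{thm-regret} implies \cite[Theorem 9]{CG}, where $\varepsilon K\ge2$
is again implicit. Moreover, the approximation schemes quoted in
Section~\ref{minmax} satisfy our hypothesis as they stand, so
\cite[Corollary 10]{CG} follows without further work.

\begin{corollary}
Fix $\varepsilon>0$. Min-max regret shortest path, spanning tree, and selection
can be approximated within $\varepsilon K$ in polynomial time for all
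$K>1/\varepsilon$.
\end{corollary}

\section{Conclusions}\label{conc}

Both $(\varepsilon K)$-approximation theorems of Chassein and Goerigk follow from
summing the scenarios in blocks and calling an algorithm for the same problem
once. The proof needs no levels of aggregation and no divisibility assumption on
$K$. For regret it also avoids computing the nominal optima, introducing an
auxiliary problem, and adapting algorithms to that problem.

The price is a constant in the size of the reduced regret instance: we use up to
$\lceil6/\varepsilon\rceil$ scenarios, where \cite{CG} uses fewer than
$4/\varepsilon$ when $K$ is a power of two. This affects the degree of the
polynomial running time, but not the theorem. Example~\ref{ex} shows that the
factor $(\alpha+1)r$ behind it is exact.

\end{document}
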